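# Structure Learning in Graphical Models from Indirect Observations with an Unknown Sensing Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the graph of a random vector $X\in\mathbb R^p$ can be learned from samples of $Y=AX+W$ when the $d\times p$ sensing matrix $A$ is unknown. For Gaussian $X$ this is impossible. We show that for nonparanormal $X$ it is possible.

The first result extends the Darmois–Skitovich theorem on invertible mixtures from independent variables to Gaussian copulas. An invertible linear image of a nonparanormal vector is nonparanormal exactly when no non-Gaussian coordinate has been mixed with any other coordinate. Hence, for $d>p$ and $A$ of full column rank, the law of $Y$ determines the graph up to relabeling if and only if at most one margin is Gaussian. No sparsity or moment condition is needed.

The second result is a polynomial-time estimator for bounded-degree graphs with smooth non-Gaussian margins. For a Gaussian sensing matrix and any fixed $\alpha>0$, it recovers the graph exactly from $d=\alpha p$ noisy measurements per sample. It is given neither $A$, nor $p$, nor the margins, nor the noise level. For this class, this answers in a stronger form a question of Zhang, Abdi and Fekri, who asked whether nonparanormal models can be learned with $d<p$.

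## 1. Introduction

An undirected graphical model records which pairs of variables stay dependent when all the others are held fixed. In the nonparanormal model (Liu et al., 2009), unknown increasing transforms make the variables jointly Gaussian, and the graph is the support of the latent precision matrix. When $X$ is observed directly, this graph can be estimated about as well as in the Gaussian case (Liu et al., 2012; Xue & Zou, 2012).

Motivated by biosensors that respond to many molecules at once, Zhang, Abdi and Fekri (2022) studied the indirect observations

$$Y^{(s)}=AX^{(s)}+W^{(s)},\qquad 1\le s\le n. \tag{1}$$

They gave an estimator for Gaussian $X$ with $d<p$ and one for nonparanormal $X$ with $d>p$. They left the nonparanormal case with $d<p$ open.

Both of their estimators need $A$. A column of $A$ is the response of the array to one molecule alone, so calibration can require the very access that indirect sensing is meant to avoid. Without $A$, dependence among the sensors has two possible causes, the graph and the mixing. For Gaussian $X$ they cannot be separated, because any covariance can be absorbed into $A$. Independent component analysis (ICA) separates them by assuming that the graph is empty. We prove that a Gaussian copula is enough.

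### 1.1. Related Works

**Known Sensing Matrix.** Besides Zhang et al. (2022), Dasarathy et al. (2013) recover sparse covariance matrices from $A\Sigma A^\top$, and Vayer et al. (2023) recover sparse precision matrices from quadratic sketches. In each case the decoder uses the measurement operator.

**Unknown Sensing Matrix.** Identifiability in ICA rests on the theorem of Darmois (1953) and Skitovich (1953); see Comon (1994). Polynomial-time algorithms exist even for $d<p$ (Goyal et al., 2014).

For dependent sources, Bach & Jordan (2003) fit a tree, and Mesters & Zwiernik (2024) prescribe zeros in a higher-order moment or cumulant tensor. The closest proposals are those of Ma & Sun (2007) and Keziou et al. (2014), who separate sources by fitting a copula. Such a criterion can succeed only if no nontrivial mixture stays in the copula family. Theorem 1 decides this for the Gaussian family. We know of no earlier proof.

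Other results on latent graphs under unknown mixing use discrete latent variables (Kivva et al., 2021) or interventions (Buchholz et al., 2023; Jiang & Aragam, 2023). We use a single observational distribution of continuous variables.

### 1.2. Contributions

- We determine all invertible linear maps that carry a given nonparanormal vector to a nonparanormal vector (Theorem 1). This gives a necessary and sufficient condition for the graph to be identifiable without $A$ (Corollary 2).
- We give a test that recognizes a coordinate of $X$ among its linear combinations. It uses cumulants of bounded order, and its tolerance does not depend on $p$ (Theorem 3).
- We use the test to recover the graph in polynomial time without $A$, at any fixed compression ratio (Theorem 4).

## 2. Problem Formulation

In (1), the $X^{(s)}$ are independent copies of $X$, and the noise vectors $W^{(s)}\sim N(0,\sigma^2I)$ are independent of everything else. The same unknown $A$ acts on all samples.

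**Definition 1.** A vector $X$ is *nonparanormal* if there are open intervals $I_i$ and $C^1$ bijections $g_i:I_i\to\mathbb R$ with $g_i'>0$ such that $Z=(g_i(X_i))_{i\le p}\sim N(0,\Sigma)$, where $\Sigma$ is a nonsingular correlation matrix. With $\Theta=\Sigma^{-1}$, its graph joins $i\ne j$ when $\Theta_{ij}\neq0$.

Thus each margin may have any density that is continuous and positive on an open interval and zero outside it. The margin $X_i$ is Gaussian exactly when $g_i$ is affine. Permuting or rescaling the coordinates can be absorbed into $A$, so the goal is the graph up to relabeling.

**Notations.** We write $f_i=g_i^{-1}$ and $C=\operatorname{Cov}X$. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_\infty$ is the largest absolute entry. The $m$th cumulant tensor of $X$ is $\kappa_m$. We view tensors as multilinear forms, and a dot stands for the arguments left free. The set $\mathcal N_i$ consists of $i$ and its neighbors.

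## 3. Identifiability

### 3.1. Properties of Linear Mixtures

**Theorem 1.** Let $X$ be nonparanormal and let $M$ be invertible. Then $MX$ is nonparanormal if and only if every row of $M$ either has a single nonzero entry or is supported on the Gaussian coordinates of $X$.

**Corollary 2.** Consider all models (1) with $X$ nonparanormal and $A$ of full column rank. Assume either that $p<d$ or that $\sigma$ is known. Then the law of $Y$ determines $p$ and $\sigma$. Up to order and scale, it also determines the non-Gaussian margins, their columns of $A$, and the subgraph they induce. It determines the whole graph up to isomorphism if and only if at most one margin is Gaussian.

The proofs are in Appendix A.

### 3.2. Discussions

**Comparison with ICA.** The classical proof factors the characteristic function, which is impossible for dependent coordinates. We use the log-density, which is a sum of functions of two coordinates. Its third derivatives rule out mixtures of three or more coordinates.

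Mixing the two ends of an edge preserves that pairwise form, so this case needs another argument. We continue the transforms to entire functions and show that their derivatives have no complex zeros. Borel's theorem on zero-free entire functions then leaves one explicit family, which we exclude directly.

**Generative Networks.** The signal can be written as $Af(\Sigma^{1/2}\xi)$ with $\xi$ standard Gaussian. This is a network with one hidden layer and a separate unknown monotone activation at each unit. By Corollary 2, if $A$ is injective and no activation is affine, the output law determines $A$, $f$ and $\Sigma$ up to the order and scale of the units.

## 4. Non-parametric Estimation Without the Sensing Matrix

### 4.1. Background

Fix an integer $k\ge1$ and constants $L\ge2$ and $\alpha>0$.

**Assumption 1.** The graph has maximum degree at most $k$, the eigenvalues of $\Sigma$ lie in $[1/L,L]$, and $|\Theta_{ij}|\ge1/L$ on every edge.

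**Assumption 2.** Each $X_i$ is centered. Each $g_i$ is $C^4$ on $\mathbb R$, with

$$1/L\le g_i'\le L,\qquad |g_i''|,\ |g_i'''|,\ |g_i''''|\le L,\qquad \operatorname{Var}g_i'(X_i)\ge1/L.$$

The last inequality keeps the margins away from the Gaussian family. Corollary 2 shows that some condition of this kind is needed.

**Assumption 3.** One of the following holds, and the estimator is told which.

- **(a)** The entries of $A$ are independent $N(0,1)$ variables, drawn independently of the model. Also $d\ge\alpha p$ and $\sigma^2\le Ld$.
- **(b)** The matrix $A$ is arbitrary of full column rank, and $\sigma=0$.

### 4.2. Estimator Design Intuition

The estimator builds a polynomial-size list of directions that approximately contains every coordinate of $X$. It then tests each member of the list.

The test rests on integration by parts. Each node has a first-order Stein operator that involves only the node and its neighbors. A linear combination that imitates a node would supply a second Stein operator for the same law. The two operators must commute, and this forces the combination to be a true coordinate.

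When $d<p$, no linear function of $Y$ isolates a coordinate. However, the projection of $Y$ on a column of $A$ equals that coordinate plus a sum of many small contributions. This sum has negligible cumulants of order three and higher. Its variance, together with that of the noise, is removed by taking the traceless part of $\operatorname{Cov}Y$.

### 4.3. Properties of the Coordinate Test

Let $X_{[i]}\in\mathbb R^{k+1}$ list $X_i$, then its neighbors, then zeros as needed. Put $R=4L^3$. Let $\mathcal G$ be the set of laws of

$$\big(X_{[i]},\langle b_0,X\rangle,\dots,\langle b_k,X\rangle\big),$$

taken over all $p$, all models satisfying Assumptions 1 and 2, all nodes $i$, and all vectors with $\|b_l\|\le R$. This set of laws on $\mathbb R^{2k+2}$ depends only on $k$ and $L$. Call two laws *$(r,\delta)$-close* if their joint cumulants of orders $2,\dots,r$ differ by at most $\delta$.

**Theorem 3.** For every $\varepsilon>0$ there are $r$ and $\delta>0$, depending only on $k,L,\varepsilon$, with the following property. Let $X$ satisfy Assumptions 1 and 2, and let $\|b_0\|,\dots,\|b_k\|\le R$. Suppose that for every node $j$ the law of

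$$\big(\langle b_0,X\rangle,\dots,\langle b_k,X\rangle,X_{[j]}\big)$$

is $(r,\delta)$-close to a member of $\mathcal G$. Then $\|b_0-ce_j\|\le\varepsilon$ for some node $j$ and some $c$ with $|c|\ge L^{-2}$.

### 4.4. Properties of the Graphical Structure Estimator

A *short combination* is a linear combination of boundedly many vectors, with coefficients from a fixed finite set. The empty combination is allowed. These bounds, and all other parameters below, depend only on $k,L,\alpha,\varepsilon$. They are fixed in Appendix B.

> **Algorithm 1.** Estimation of the graph without the sensing matrix.
>
> **Input:** the samples $Y^{(1)},\dots,Y^{(n)}$.
>
> **Stage I.** In case (a), divide the samples by $\sqrt d$. In case (b), use half of the samples to whiten the others on their span. Compute the empirical cumulant tensors $\widehat K_m$ up to a fixed order. In case (a), replace $\widehat K_2$ by $\widehat K_2-d^{-1}\operatorname{tr}(\widehat K_2)I$.
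>
> **Stage II.** Apply the random contraction of Lemma 6 to each $\widehat K_m$ with $m\ge3$. Let $\mathcal L_1$ be the set of short combinations of the outputs. Let $\mathcal L$ be the set of short combinations of the vectors $\widehat K_m(u_1,\dots,u_{m-1},\cdot)$ with $m\ge3$ and $u_l\in\mathcal L_1$. In both lists keep only vectors of norm at most $2L$.
>
> **Stage III.** Fix a finite $\delta/4$-net of the cumulant arrays of orders $2,\dots,r$ of the laws in $\mathcal G$. Accept $u_0\in\mathcal L$ if there are $u_1,\dots,u_k\in\mathcal L$ with the following property: for all $u_0',\dots,u_k'\in\mathcal L$, the array of values of $\widehat K_2,\dots,\widehat K_r$ on $(u_0,\dots,u_k,u_0',\dots,u_k')$ is within $\delta/2$ of the net.
>
> **Stage IV.** Group accepted vectors whose absolute correlation under $\widehat K_2$ is close to one. Keep one vector from each group and scale it to unit length. From the cumulants of each pair, read off marginal CDFs and a latent correlation $\widehat\Sigma_{ij}$ using a finite table. Apply CLIME (Cai et al., 2011) to $\widehat\Sigma$ and threshold at $1/(2L)$.
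>
> **Output:** the graph, $\widehat\Sigma$, the CDFs and the unit vectors.

**Theorem 4.** For all $k,L,\alpha,\varepsilon$ there is a constant $c_0$ such that, under Assumptions 1–3, Algorithm 1 with $n=d^{c_0}$ samples runs in time polynomial in $d$. With probability $1-o(1)$ as $d\to\infty$, uniformly over the models, there are a permutation $\pi$ and nonzero scalars $c_i$ such that the following hold for $X^*=(c_iX_{\pi(i)})_{i\le p}$.

1. The output graph is exactly the graph of $X^*$.
2. The latent correlation matrix and all marginal CDFs of $X^*$ are estimated to within $\varepsilon$ in the supremum norm.
3. In case (a), $c_i=\pm1$, and the $i$th output vector is within $\varepsilon$ of $c_iAe_{\pi(i)}/\sqrt d$.

### 4.5. Discussions

**Sample Size $n$.** The large exponent is needed only for computation. If exponential time is allowed, the same conclusions hold with $n=O(d)$ samples (Appendix B.5).

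**Projection Dimension $d$.** Any fixed ratio $d/p$ is allowed. Our proof does not reach $d=p^{1-c}$, because it uses a bound on the operator norm of $A/\sqrt d$. For $d<p$ we recover the graph exactly, but the columns and margins only to a prescribed accuracy.

**Scope.** The exponent $c_0$ and the finite tables come from compactness, and we give no explicit bounds on them. Algorithm 1 therefore establishes polynomial-time learnability and is not proposed for practical use. Assumption 2 excludes heavy-tailed margins and the bounded margins analyzed by Zhang et al. Theorem 1 covers both.

## 5. Conclusions

With a known sensing matrix, non-Gaussian margins are a nuisance to be estimated. With an unknown one, they are what makes the graph identifiable. For injective sensing we found the exact condition for identifiability. For bounded-degree graphs with smooth margins, we showed that recovery takes polynomial time and survives noise and proportional compression. Exact identifiability for $d<p$, and the smallest $d$ that allows recovery without $A$, remain open.

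## A. Analysis of Identifiability

### A.1. Notations

Suppose that $X'=MX$ is nonparanormal, with transforms $h_a$ and latent precision matrix $\Theta'$. Regard $x$ and $y=Mx$ as two systems of linear coordinates on one space. The interior $\Omega$ of the support is an open box in both systems. Up to additive constants, the continuous log-density on $\Omega$ is

$$\ell=\sum_iU_i(x_i)-\sum_{i<j}\Theta_{ij}g_i(x_i)g_j(x_j)=\sum_aV_a(y_a)-\sum_{a<b}\Theta'_{ab}h_a(y_a)h_b(y_b),$$

where $U_i=\log g_i'-\Theta_{ii}g_i^2/2$ and $V_a=\log h_a'-\Theta'_{aa}h_a^2/2$.

Derivatives are taken in the sense of distributions. For distinct $i,j,l$,

$$\partial_{x_i}\partial_{x_j}\ell=-\Theta_{ij}\,g_i'(x_i)g_j'(x_j),\qquad \partial_{x_i}\partial_{x_j}\partial_{x_l}\ell=0. \tag{2}$$

The same holds in the $y$ coordinates.

Call a coordinate *mixed* if it is not a multiple of a coordinate of the other system. A coordinate whose interval has a finite endpoint defines a facet of $\Omega$, so it is not mixed. Mixed coordinates therefore range over all of $\mathbb R$.

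An *exponential polynomial* is a finite sum of terms $cs^je^{\lambda s}$ with $c,\lambda\in\mathbb C$. A function $F(s,t)$ has *finite rank* if the functions $F(\cdot,t)$ span a finite-dimensional space.

### A.2. Proof of Theorem 1

If the rows of $M$ have the stated form, each coordinate of $MX$ is an increasing function of a linear form in $Z$. These forms are linearly independent, so $MX$ is nonparanormal.

For the converse, we first show that every mixed coordinate is Gaussian. The two systems play symmetric roles. Suppose that $y_1$ is mixed and not Gaussian.

**Stage I: $y_1$ combines exactly two coordinates, and they are adjacent.** Otherwise (2) gives an operator $D$ as in Lemma 1 with $D\ell=0$. If $y_1$ has a neighbor, Lemma 2 shows that it is Gaussian. If it has none, Lemma 1 shows that $V_1$ is a polynomial of degree at most three. In that case $e^{V_1}$ is proportional to the density of $y_1$ on $\mathbb R$, so $y_1$ is again Gaussian. Both cases are contradictions.

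After relabeling and rescaling, we have $y_1=x_1+x_2$ and $\Theta_{12}\ne0$. Write $s=y_1$. Then

$$x_1=as+t,\qquad x_2=(1-a)s-t,$$

where $a\in\mathbb R$ and $t$ is a nonzero linear form in $y_2,\dots,y_p$.

**Stage II: the case $a\in\{0,1\}$.** By symmetry take $a=1$, so that $x_2=-t$.

Suppose that $y_1$ has no neighbor. Then $X_1+X_2$ is independent of $X_2$. Put $\rho=\Sigma_{12}$. Computing the conditional quantiles of $X_1$ given $Z_2=z$ in two ways gives

$$f_1\big(\rho z+\sqrt{1-\rho^2}\,\xi\big)=h_1^{-1}(\xi)-f_2(z)\qquad\text{for all }z,\xi.$$

Here $\rho\ne0$, because $f_2$ is not constant. Differentiating in $\xi$ and varying $z$ shows that $f_1'$ is constant. So $h_1$ is affine, a contradiction.

Suppose that $y_1$ has a neighbor, and take $D=\partial_{x_1}\partial_{x_2}$ in Lemma 1. The space $\mathcal E_O$ is spanned by the translates $g_1'(\cdot+t)$, where $t$ runs over its values on $O$. Choose $O$ to minimize its dimension. Then $\mathcal E_{O'}=\mathcal E_O$ for every nonempty open $O'\subset O$.

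Taking for $O'$ a small ball whose closure lies in $O$ shows that $\mathcal E_O$ is invariant under small translations, and hence under all translations. By Fact 1 it consists of exponential polynomials. Lemma 2 gives a contradiction.

**Stage III: the case $a\notin\{0,1\}$.** Now $x_1$ and $x_2$ are both mixed. They are not both Gaussian, since their sum would then be Gaussian. Apply Stage I to one that is not. It shows that $t$ is a multiple of a single coordinate, say $y_2$, and that $\Theta'_{12}\ne0$.

Thus $(x_1,x_2)^\top=T(y_1,y_2)^\top$, where neither $T$ nor $T^{-1}$ has a zero entry. On this plane put

$$F=g_1'(x_1)g_2'(x_2),\qquad \widetilde F=h_1'(y_1)h_2'(y_2).$$

By (2),

$$\Theta_{12}\,\partial_{y_1}\partial_{y_2}F=\Theta'_{12}\,\partial_{x_1}\partial_{x_2}\widetilde F. \tag{3}$$

Lemma 1 with $r=2$ applies to each of the four coordinates. It shows that $F$ has finite rank in $(y_1,y_2)$ and that $\widetilde F$ has finite rank in $(x_1,x_2)$. It also shows that if $g_1',g_2',h_1',h_2'$ are $C^m$, then so are their derivatives. Hence all four are $C^\infty$.

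By Lemma 3, there is a dense set of points of the plane at which the germs of $g_1,g_2,h_1,h_2$ all extend to entire functions. Fix such a point. Apply Lemma 1 to $x_1$ and to $x_2$, choosing $O$ so that the other coordinate stays near this point. It follows that the germs of $U_1$ and $U_2$ are entire. So are the germs of

$$\phi_i=\log g_i'=U_i+\Theta_{ii}g_i^2/2,\qquad i=1,2.$$

For $y_2$ near the chosen point, the germs $F(\cdot,y_2)$ therefore extend to entire functions without zeros. They span a finite-dimensional space, so by Fact 2 they fall into finitely many proportionality classes. Thus $\partial_{y_1}\log F(\cdot,y_2)$ takes finitely many values as $y_2$ varies, and by continuity it takes only one.

We conclude that $\partial_{y_1}\partial_{y_2}\log F=0$ on a dense set, and hence everywhere. By symmetry $\partial_{x_1}\partial_{x_2}\log\widetilde F=0$, so $\widetilde F=P_1(x_1)P_2(x_2)$ for some functions $P_1,P_2$.

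The first identity reads

$$T_{11}T_{12}\,\phi_1''(x_1)+T_{21}T_{22}\,\phi_2''(x_2)=0.$$

So each $\phi_i$ is a polynomial of degree at most two. Since $g_i$ maps onto $\mathbb R$, each $\phi_i$ is either constant or strictly convex. They are not both constant. Hence $\log F=q_1(y_1)+q_2(y_2)$, where $q_1$ and $q_2$ are strictly convex quadratics.

The left side of (3) is then $\Theta_{12}q_1'q_2'F$. It vanishes exactly on one level line of $y_1$ and one level line of $y_2$. The right side is $\Theta_{12}'P_1'(x_1)P_2'(x_2)$, whose zero set is a union of level lines of $x_1$ and $x_2$. The four directions are distinct, so this is a contradiction.

**Stage IV: the Gaussian rows.** We have shown that the two systems have the same non-Gaussian coordinates up to scale. Let $N$ index them in $X$. Their latent variables agree up to sign.

If $X_a'$ is Gaussian, then $\mathbb E[X_a'\mid Z_N]$ is affine in $Z_N$. The same is true of $\mathbb E[X_i\mid Z_N]$ for $i\notin N$. Hence $\sum_{i\in N}M_{ai}f_i(z_i)$ is affine in $z$. No $f_i$ with $i\in N$ is affine, so $M_{ai}=0$ for all $i\in N$. ∎

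### A.3. Proof of Corollary 2

Since $X$ has a density, we have $|\mathbb Ee^{i\langle t,Y\rangle}|\le e^{-\sigma^2\|t\|^2/2}$, with equality exactly when $A^\top t=0$. When $p<d$, this determines $\sigma$. Once $\sigma$ is known, it determines the range of $A$, and division by the Gaussian factor determines the law of $AX$.

Any second model therefore has $A'=AM^{-1}$ and $X'\overset{d}{=}MX$ for an invertible $M$. By Theorem 1, after reordering, $M$ is block diagonal. Its non-Gaussian block is diagonal and its Gaussian block is arbitrary. Such a map changes $\Theta_{NN}$ only by signs. This proves all the positive assertions.

If at least two margins are Gaussian, choose the Gaussian block of $M$ to make the corresponding block of the precision matrix diagonal. A small generic perturbation of this choice keeps every edge and adds a new one. The two graphs give the same law of $Y$ and are not isomorphic. ∎

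### A.4. Supporting Lemmas

**Lemma 1.** Let $y_1$ be mixed. Let $D$ be a product of $r\in\{2,3\}$ distinct operators $\partial_{x_i}$ with $M_{1i}\ne0$. Write $y=(s,y')$. For a nonempty open set $O$ of values of $y'$, let $\mathcal E_O$ be the span of the functions $s\mapsto D\ell(s,y')$ with $y'\in O$.

Then $\mathcal E_O$ is finite-dimensional. If $y_1$ has a neighbor, then

$$h_1^{(r)},\ V_1^{(r)}\in\mathcal E_O+\operatorname{span}\{1,h_1,\dots,h_1^{(r-1)}\}.$$

If it has none, then $V_1^{(r)}\in\mathcal E_O+\operatorname{span}\{1\}$.

*Proof.* Write $\ell=V_1(s)-h_1(s)\zeta(y')+\ell_0(y')$, where $\zeta=\sum_{b\ne1}\Theta'_{1b}h_b(y_b)$. In the $y$ coordinates, $D=c\,\partial_s^r+\sum_{j<r}\partial_s^jD_j$. Here $c\ne0$, and $D_j$ is a homogeneous constant-coefficient operator of order $r-j$ in $y'$. For $\chi\in C_c^\infty(O)$, we get

$$\int D\ell(\cdot,y')\chi(y')\,dy'=c\Big(\int\chi\Big)V_1^{(r)}-c\Big(\int\chi\zeta\Big)h_1^{(r)}+w_\chi, \tag{4}$$

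with $w_\chi\in\operatorname{span}\{1,h_1,\dots,h_1^{(r-1)}\}$. If $\zeta=0$, then $w_\chi$ is constant.

The function $D\ell$ is continuous by (2), and finite-dimensional spaces of distributions are closed. Letting $\chi$ tend to a point mass shows that $\mathcal E_O$ is finite-dimensional. It is then closed, so it contains the left side of (4).

If $y_1$ has a neighbor, then $1$ and $\zeta$ are linearly independent on $O$. We may then choose $(\int\chi,\int\chi\zeta)$ to be $(0,1)$ or $(1,0)$. If it has none, choose $\int\chi=1$. ∎

**Lemma 2.** In Lemma 1, suppose that $y_1$ has a neighbor and that some $\mathcal E_O$ consists of exponential polynomials. Then $y_1$ is Gaussian.

*Proof.* The function $h_1$ solves a linear constant-coefficient differential equation whose right side is an exponential polynomial. So $h_1$ is an exponential polynomial. By Lemma 1, so is $V_1$, and hence so is $\log h_1'=V_1+\Theta_{11}'h_1^2/2$.

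Thus $h_1'$ is an entire function of exponential type without zeros. Hadamard's theorem gives $h_1'(s)=e^{a+bs}$. Since $h_1$ maps onto $\mathbb R$, we have $b=0$. ∎

Equations like the next one occur as addition laws for theta functions; see Rochberg & Rubel (1992) and Bonk (1994). We need only a continuation property, which we prove directly.

**Lemma 3.** Let $u,v$ be positive $C^\infty$ functions on $\mathbb R$. Let $T$ be an invertible $2\times2$ matrix without zero entries. Suppose that

$$F(s,t)=u(T_{11}s+T_{12}t)\,v(T_{21}s+T_{22}t)$$

has finite rank. Then, on a dense open subset of $\mathbb R$, the germs of $u$ and $v$ extend to entire functions.

*Proof.* **Step I: local analyticity.** If the rank is at most $m$, then $\det(\partial_s^i\partial_t^jF)_{0\le i,j\le m}=0$. Hold the argument of $v$ fixed in this identity. Entry $(i,j)$ is $T_{11}^iT_{12}^j\,v\,u^{(i+j)}$ plus terms with lower derivatives of $u$.

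The determinant is thus a polynomial in $u,\dots,u^{(2m)}$. Give $u^{(j)}$ weight $j$. The part of highest weight is a nonzero multiple of the Hankel determinant $\det(u^{(i+j)})$, so the polynomial is nonzero.

On any interval, choose a nonzero polynomial relation $P(u,\dots,u^{(j)})=0$ with $j$ least, and then with least degree in $u^{(j)}$. By minimality, $\partial P/\partial u^{(j)}$ is nonzero at some point of the interval. Near that point, the implicit function theorem gives an explicit analytic differential equation for $u$. So $u$ is analytic on a dense open set. The same holds for $v$.

**Step II: continuation.** Take any point of analyticity of $u$ and any point of analyticity of $v$, and translate both to zero. By rescaling the four variables, and exchanging $s$ and $t$ if necessary, we may assume that

$$F(s,t)=u(s+\lambda t)\,v(\pm\lambda s+t),\qquad 0<\lambda\le1.$$

If $\lambda=1$, invertibility forces the minus sign.

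Let $\varrho$ be the smaller of the two radii of convergence, and suppose that $\varrho<\infty$. The matrix of Taylor coefficients of $F$ has finite rank. So $F$ is a finite linear combination of products $\partial_t^jF(s,0)\,\partial_s^iF(0,t)$. It therefore extends holomorphically to $|s|,|t|<\varrho$.

By symmetry, assume that $u$ has a singular point $z_0$ with $|z_0|=\varrho$. For small $\tau>0$, the number $\nu=\pm\lambda+(1\mp\lambda^2)\tau$ satisfies $|\nu|<1$. It varies with $\tau$, so we can also arrange that $v(\nu z_0)\ne0$. The formula

$$u(z)=\frac{F\big((1-\lambda\tau)z,\ \tau z\big)}{v(\nu z)}$$

then continues $u$ through $z_0$. This contradiction shows that $\varrho=\infty$. ∎

## B. Analysis of the Graphical Structure Estimator

### B.1. Notations

Throughout this appendix, constants do not depend on $p$, on $d$ or on the model.

The Gaussian Poincaré inequality gives

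$$\operatorname{Var}\phi(X)\le L^3\,\mathbb E\|\nabla\phi(X)\|^2,\qquad L^{-3}I\preceq C\preceq L^3I. \tag{5}$$

The lower bound on $C$ follows by projecting $\langle b,X\rangle$ on the linear functions of $Z$. Linear forms $\langle b,X\rangle$ with $\|b\|$ bounded are uniformly sub-Gaussian, because they are Lipschitz functions of $Z$.

The score of node $i$ is

$$s_i=\partial_i\ell=\frac{g_i''}{g_i'}(x_i)-g_i'(x_i)\sum_{j\in\mathcal N_i}\Theta_{ij}g_j(x_j).$$

For $j\ne i$, its derivatives are

$$\partial_is_i=-g_i''(x_i)\sum_{l\in\mathcal N_i}\Theta_{il}g_l(x_l)+O(1),\qquad \partial_js_i=-\Theta_{ij}g_i'(x_i)g_j'(x_j)=O(1). \tag{6}$$

The Stein operator $D_i\phi=\partial_i\phi+s_i\phi$ satisfies $\mathbb E\,D_i\phi(X)=0$ whenever $\phi$ is $C^1$ and grows, together with its gradient, at most polynomially.

The *local data* at $i$ are its degree, the functions $g_j$ and weights $\Theta_{ij}$ for $j\in\mathcal N_i$, and the block of $\Sigma$ on $\mathcal N_i$. Centering bounds $|g_j(0)|$. By the Arzelà–Ascoli theorem, the local data of all models form a relatively compact set, with the functions converging in $C^3$ on compact intervals. The limits obey the same bounds through the third derivative. In particular, their transforms are not affine and their edge weights are nonzero.

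### B.2. Proof of Theorem 3

Suppose the theorem fails for some $\varepsilon$, and take counterexamples with $r\to\infty$ and $\delta\to0$. In each, choose $j$ to maximize $|(b_0)_j|$, and write the vector in the theorem as $BX$. Let $\widetilde B\widetilde X$ realize the nearby member of $\mathcal G$, with distinguished node $i$.

By uniform sub-Gaussianity, along a subsequence both vectors converge, with all moments, to the same law $\mu$. Denote the coordinates of $\mathbb R^{2k+2}$ by $(y_0,\dots,y_k,x_0,\dots,x_k)$. We may assume that

$$BB^\top\to Q,\qquad Be_j\to e,\qquad \widetilde Be_i\to\tilde e,$$

and that both sets of local data converge.

Let $s(x)$ be the limiting score at $j$, with transforms $g_l$ and weights $\theta_l$. Let $\tilde s(y)$ be the limiting score at $i$, with transforms $h_l$ and weights $\tilde\theta_l$. By construction, $x_l(e)=y_l(\tilde e)=\mathbf 1\{l=0\}$.

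Put $\lambda=y_0(e)=\lim (b_0)_j$. If $\lambda=0$, then $\|b_0\|_\infty\to0$, and Lemma 4(ii) shows that $y_0$ is Gaussian under $\mu$. This is impossible because $h_0$ is not affine. So $\lambda\ne0$.

**Step I: the support of $\mu$ is the subspace $S=\operatorname{range}Q$.** For $c\perp S$ we have $\|B^\top c\|\to0$. Hence $\mu$ is carried by $S$, and $e\in S$.

For any $c$, the vectors $w=B^\top c$ are bounded, and $Bw\to Qc$. Taylor's formula, the identity $\mathbb E\nabla\ell=0$, and (6) give

$$\mathbb E[\ell(X)-\ell(X+w)]=O\big(\|w\|^2(1+\|w\|)\big)=O(1).$$

The left side is the Kullback–Leibler divergence from the law of $X$ to that of $X-w$. So sets whose probability stays bounded below under the first law keep this property under the second. It follows that the support of $\mu$ is invariant under translation by $Qc$, and therefore equals $S$.

The same argument applied to $\widetilde B$ gives $\tilde e\in S$. By (5), the coordinates $x_l$ that are not padding are linearly independent on $S$. The same is true of the $y_l$.

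**Step II: the Stein operators commute.** Put $D=\partial_e+s$ and $\widetilde D=\partial_{\tilde e}+\tilde s$. Passing to the limit in the two Stein identities gives $\int D\phi\,d\mu=\int\widetilde D\phi\,d\mu=0$ for all $\phi\in C_c^1$. For $\phi\in C_c^\infty$, it follows that

$$0=\int(D\widetilde D-\widetilde DD)\phi\,d\mu=\int(\partial_e\tilde s-\partial_{\tilde e}s)\,\phi\,d\mu.$$

By continuity,

$$\partial_e\tilde s=\partial_{\tilde e}s\quad\text{on all of }S. \tag{7}$$

Together with (6), this gives

$$\lambda\,h_0''(y_0)\sum_l\tilde\theta_lh_l(y_l)=x_0(\tilde e)\,g_0''(x_0)\sum_l\theta_lg_l(x_l)+O(1)\quad\text{on }S. \tag{8}$$

**Step III: $y_0$ and $x_0$ are proportional on $S$.** Suppose that they are linearly independent.

Assume first that $y_0$ has a neighbor. Choose $z\in S$ with $h_0''(y_0(z))\ne0$. Choose $w\in S$ such that $y_0(w)=0$, $x_0(w)\ne0$, and $\tilde\theta_ly_l(w)>0$ for every neighbor $l$. This is possible because the last conditions define a nonempty open subset of $S\cap\ker y_0$.

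Along the ray $z+tw$, the left side of (8) grows linearly in absolute value. Since $g_0'$ is bounded, $g_0''(x_0(z+tw))\to0$ along some sequence $t\to\infty$. Along that sequence the right side is $o(t)$, a contradiction.

So $y_0$ has no neighbor, and the left side of (7) is $\lambda\tilde s'(y_0)$. This function is not constant, because $\tilde s$ is the score of a non-Gaussian density.

If $x_0$ also has no neighbor, the right side of (7) depends only on $x_0$, which is impossible. If it has one, the preceding ray argument with the roles exchanged gives $x_0(\tilde e)=0$. By (6), equation (7) then has the form

$$\lambda\tilde s'(y_0)=g_0'(x_0)\,\Gamma(x_1,\dots,x_k).$$

Fix a value of $y_0$ with $\tilde s'(y_0)\ne0$. Moving in the direction $e$ leaves $\Gamma$ unchanged, so

$$\frac{g_0'(x_0+t)}{g_0'(x_0)}=\frac{\tilde s'(y_0+\lambda t)}{\tilde s'(y_0)}\qquad\text{for all }x_0,t.$$

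Thus $\log g_0'$ is affine. It is bounded, so it is constant, which is again a contradiction.

We conclude that $y_0=cx_0$ on $S$. Both variances lie in $[L^{-2},L^2]$, so $|c|\ge L^{-2}$. Finally $\operatorname{Var}\langle b_0-ce_j,X\rangle\to0$, and (5) gives $\|b_0-ce_j\|\to0$. This contradicts the choice of the counterexamples. ∎

### B.3. Proof of Theorem 4

From here on, $A$ and $Y$ denote the matrix and observations after the normalization in Stage I. All statements hold with probability $1-o(1)$. A vector is called *sparse* if its norm and its number of nonzero entries are bounded by constants.

**Stage I: cumulants.** In case (a), $\|A\|\le2+\alpha^{-1/2}$. In case (b), $A$ is square and $\|ACA^\top-I\|=o(1)$, so $\|A\|\le2L^{3/2}$.

In both cases the coordinates of $Y$ have bounded moments of each order. For $c_0$ large, Chebyshev's inequality shows that each empirical cumulant tensor has Frobenius error $o(1)$. Gaussian noise has no cumulants of order $m\ge3$. For these orders, uniformly over bounded arguments,

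$$\widehat K_m(u_1,\dots,u_m)=\kappa_m(A^\top u_1,\dots,A^\top u_m)+o(1). \tag{9}$$

In case (b) this also holds for $m=2$. By Lemma 4(i), $\|\widehat K_m(u,\cdot)\|_F=O(\|u\|)$.

In case (a) we also claim that

$$\|A^\top A-I\|_\infty=o(1),\qquad \|A^\top\widehat K_2A-C\|_\infty=o(1). \tag{10}$$

The first bound is standard Gaussian concentration. For the second, note that the noise cancels in the traceless part. Up to an error $o(1)$, we have $\widehat K_2=ACA^\top-\tau I$ with $\tau=\operatorname{tr}(ACA^\top)/d$.

Fix columns $a_i,a_j$, possibly equal. Write $A=A_1+A_2$, where $A_1$ keeps only these columns, and expand $a_i^\top ACA^\top a_j$.

- The term with $A_1CA_1^\top$ is $C_{ij}+o(1)$.
- The cross terms are $o(1)$, because $A_2Ce_i$ and $A_2Ce_j$ are bounded and independent of $a_i,a_j$.
- The matrix $A_2CA_2^\top$ is bounded, is independent of $a_i,a_j$, and has trace $\tau d+O(1)$. By the Hanson–Wright inequality, its term is $\tau\mathbf 1\{i=j\}+o(1)$.

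Each error is $O(d^{-1/4})$ except with probability $e^{-\Omega(\sqrt d)}$. A union bound proves (10).

For sparse $b$, the vector $A^\top Ab-b$ has bounded norm and entries $o(1)$. So in case (a), (9), (10) and Lemma 4(ii) give, for sparse vectors and $m\ge2$,

$$\|Ab\|=\|b\|+o(1),\qquad \widehat K_m(Ab_1,\dots,Ab_m)=\kappa_m(b_1,\dots,b_m)+o(1). \tag{11}$$

Define the targets $t_i=Ae_i$ in case (a), and $t_i=A^{-\top}e_i=ACe_i+o(1)$ in case (b). They have norm at most $L+o(1)$. The same reasoning gives, in both cases and for $m\ge3$,

$$\widehat K_m(t_{j_1},\dots,t_{j_{m-1}},\cdot)=A\,\kappa_m(e_{j_1},\dots,e_{j_{m-1}},\cdot)+o(1) \tag{12}$$

in Euclidean norm.

**Stage II: the list.** By (12) and Lemma 5, for any $\eta>0$ each $t_i$ is within $\eta$ of a short combination of the vectors on the left of (12). Fix a small $\eta$, and use the corresponding orders, length and coefficient set to define $\mathcal L$.

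Choose $\eta'$ so small that moving each $t_j$ by $\eta'$ moves these combinations by at most $\eta$. Define $\mathcal L_1$ using the parameters for accuracy $\eta'/2$, and run Lemma 6 with a small enough constant error. A union bound over the polynomially many tuples in (12) shows that $\mathcal L_1$ has a vector within $\eta'$ of every $t_j$. Hence $\mathcal L$ has a vector within $2\eta$ of every $t_i$. Both lists have polynomial size.

For the analysis, attach to each $u\in\mathcal L$ a vector $b(u)\in\mathbb R^p$, with $b(0)=0$. In case (b), put $b(u)=A^\top u$. In case (a), (9) and Lemma 4(iii) give a sparse $b(u)$ with $\|u-Ab(u)\|\le\eta$. This is the reason for building the second list.

By (9) in case (b), and by (11) in case (a), we have $\|b(u)\|\le R$ and:

- **(P1)** For $2\le m\le r$ and $u_l\in\mathcal L$, $\widehat K_m(u_1,\dots,u_m)=\kappa_m(b(u_1),\dots,b(u_m))+O(\eta)$.
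- **(P2)** For every $i$, some $u\in\mathcal L$ has $\|b(u)-e_i\|=O(\eta)$.

The implied constants depend on $r$ but not on $\eta$.

**Stage III: the test.** Let $r,\delta$ come from Theorem 3 with accuracy $\varepsilon_1$. Take $\eta$ small enough that (P1) and (P2) together change each cumulant array by at most $\delta/4$.

Suppose $u_0,\dots,u_k$ represent $X_{[i]}$ as in (P2), with zeros for padding. Then every tested array is within $\delta/4$ of the array of a member of $\mathcal G$. So $u_0$ is accepted, and every node is represented.

Conversely, suppose $u_0$ is accepted. For each $j$, choose $u_0',\dots,u_k'$ to represent $X_{[j]}$. This verifies the hypothesis of Theorem 3 for $b(u_0),\dots,b(u_k)$. Therefore $\|b(u_0)-ce_j\|\le\varepsilon_1$ for some $j$ and some $|c|\ge L^{-2}$.

**Stage IV: the graph.** By (5), correlations between distinct coordinates are bounded away from $\pm1$. For small $\varepsilon_1$ and $\eta$, the grouping therefore produces exactly one group per node.

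After scaling to unit length, the $i$th representative corresponds to $c_iX_{\pi(i)}$ with error $O(\varepsilon_1+\eta)$. The $|c_i|$ are bounded above and below. In case (a), (11) lets us take $c_i=\pm1$, which proves assertion 3.

The parameters of the pairs $(X_i^*,X_j^*)$ range over a relatively compact set. On its closure, the cumulants determine the law, and hence the latent correlation and the two CDFs. By compactness, there are $r_0$ and $\delta_0$ such that cumulants up to order $r_0$, known within $\delta_0$, determine these quantities within $\varepsilon$. A finite net provides the table. This proves assertion 2.

Let $\Sigma^*$ and $\Theta^*$ belong to $X^*$. The columns of $\Theta^*$ have $\ell_1$ norm at most $\Lambda=(k+1)L$. For each $i$, CLIME minimizes $\|\omega\|_1$ subject to $\|\widehat\Sigma\omega-e_i\|_\infty\le\Lambda\varepsilon$.

The vector $\Theta^*e_i$ is feasible. So the minimizer satisfies $\|\omega\|_1\le\Lambda$ and $\|\Sigma^*\omega-e_i\|_\infty\le2\Lambda\varepsilon$. It follows that

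$$\|\omega-\Theta^*e_i\|_\infty\le2\Lambda^2\varepsilon.$$

We may assume that $2\Lambda^2\varepsilon<1/(2L)$, and then thresholding returns the graph.

The constants are chosen in this order: $(r_0,\delta_0)$, then $\varepsilon_1$, then $(r,\delta)$ with $r\ge r_0$, then $\eta$, then $\eta'$, and finally $c_0$. Every stage takes polynomial time. ∎

### B.4. Supporting Lemmas

Part (i) of the next lemma iterates the Poincaré inequality, as in Kothari & Steinhardt (2017). Part (ii) adapts the second-order argument of Chatterjee (2009).

**Lemma 4.** Let $\|b_l\|\le1$ for all $l$.

1. For $m\ge2$, $\|\kappa_m(b_1,\cdot)\|_F\le c_m$ for a constant $c_m$.
2. For $m\ge3$, $|\kappa_m(b_1,\dots,b_m)|\le\omega_m(\|b_1\|_\infty)$. Here $\omega_m$ is nondecreasing, depends only on $m,k,L$, and tends to $0$ at $0$.
3. For $m\ge3$ and $\eta>0$, the vector $\kappa_m(b_1,\dots,b_{m-1},\cdot)$ is within $\eta$ of a vector whose number of nonzero entries is bounded in terms of $m,k,L,\eta$.

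*Proof.* (i) Define the Appell tensors $\mathsf A_m$ by

$$\frac{e^{\langle t,x\rangle}}{\mathbb Ee^{\langle t,X\rangle}}=\sum_{m\ge0}\frac{\langle \mathsf A_m(x),t^{\otimes m}\rangle}{m!}.$$

For $m\ge1$ and symmetric $T$, comparing coefficients gives $\mathbb E\,\mathsf A_m(X)=0$ and

$$\partial_j\langle T,\mathsf A_m\rangle=m\langle T(e_j,\cdot),\mathsf A_{m-1}\rangle,\qquad \langle\kappa_{m+1}(b,\cdot),T\rangle=\mathbb E\big[\langle b,X\rangle\langle T,\mathsf A_m(X)\rangle\big].$$

By (5) and induction, $\mathbb E\langle T,\mathsf A_m(X)\rangle^2\le L^{3m}(m!)^2\|T\|_F^2$. The Cauchy–Schwarz inequality proves (i).

(ii) Apply Fact 3 to $\langle b_1,X\rangle$ and $\mathsf A_{m-1}(X)(b_2,\dots,b_m)$, viewed as functions of $Z$. With $\circ$ denoting the entrywise product, we get

$$\kappa_m(b_1,\dots,b_m)=\sum_{l=2}^m\int_0^1\mathbb E\Big[\tau_{l,t}\,\mathsf A_{m-2}(X)\big((b_j)_{j\ne1,l}\big)\Big]dt,$$

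where

$$\tau_{l,t}=\big\langle b_1\circ f'(Z_t),\ \Sigma\,(b_l\circ f'(Z))\big\rangle.$$

For $m\ge3$, the Appell factor is centered and has bounded variance. It therefore suffices to bound $\operatorname{Var}\tau_{l,t}$.

The gradient of $\tau_{l,t}$ in $(Z_t,Z)$ has norm $O(\|b_1\|_\infty+\|\Sigma(b_1\circ f'(Z_t))\|_\infty)$. Truncate the series $\Sigma=L^{-1}\sum_{j\ge0}(I-\Theta/L)^j$ after $J$ terms. This shows that each row of $\Sigma$ is within $L(1-L^{-2})^J$ of a bounded vector with at most $(k+1)^J$ nonzero entries. So for every $J$ the gradient has norm

$$O\big((k+1)^{J/2}\|b_1\|_\infty+(1-L^{-2})^J\big).$$

Apply the Gaussian Poincaré inequality and take the infimum over $J$.

(iii) Call the vector $z$, so that $\|z\|\le c_m$. Let $z'$ keep its entries of size at most $t$. Then $z-z'$ has at most $c_m^2/t^2$ nonzero entries. By (ii),

$$\|z'\|^2=\kappa_m(z',b_1,\dots,b_{m-1})\le c_m\,\omega_m(t/c_m).$$

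Choose $t$ small. ∎

The functional $\beta$ in the next proof is the one used in non-Gaussian component analysis (Blanchard et al., 2006).

**Lemma 5.** For every $\eta>0$ there are an integer $N$ and a finite set $\mathcal C\subset\mathbb R$, depending only on $k,L,\eta$, with the following property. For every node $i$, each of $e_i$ and $Ce_i$ is within $\eta$ of a sum of at most $N$ vectors of the form

$$c\,\kappa_m(e_{j_1},\dots,e_{j_{m-1}},\cdot),\qquad c\in\mathcal C,\quad 3\le m\le N.$$

*Proof.* Put

$$\beta(\phi)=\mathbb E[\phi(X)X]-C\,\mathbb E\nabla\phi(X)=\mathbb E\big[\phi(X)\,(X+C\nabla\ell(X))\big].$$

By (6), the matrix $\mathbb E[\nabla\ell\,\nabla\ell^\top]=-\mathbb E\nabla^2\ell$ has bounded entries and at most $k+1$ nonzero entries per row. Hence $\|\beta(\phi)\|=O(\|\phi\|_{L^2})$.

For a monomial $\phi=\prod_{l\le m}x_{j_l}$, the moment–cumulant formula gives

$$\beta(\phi)=\sum_{J\subset\{1,\dots,m\},\ |J|\ge2}\Big(\mathbb E\prod_{l\notin J}X_{j_l}\Big)\,\kappa_{|J|+1}\big((e_{j_l})_{l\in J},\cdot\big). \tag{13}$$

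For a polynomial $\psi$ in the variables of $\mathcal N_i$, integration by parts gives

$$\beta(D_i\psi)=-\mathbb E[\psi]\,e_i-\sum_{j\in\mathcal N_i}\mathbb E[\psi\,\partial_js_i]\,Ce_j. \tag{14}$$

We claim that the functions $1$ and $\partial_js_i$ for $j\in\mathcal N_i$ are linearly independent, even for limiting local data. If $i$ is isolated, this says that a non-Gaussian density has a non-affine score.

If $i$ has a neighbor, then by (6) the function $\partial_is_i$ is unbounded and the others are bounded. Any linear relation therefore makes $g_i'(x_i)\sum_{j\ne i}c_jg_j'(x_j)$ constant. None of these derivatives is constant, so all the $c_j$ vanish. This proves the claim.

Polynomials are dense in $L^2$ of a sub-Gaussian law. We can therefore choose $\psi$ to give the expectations in (14) any prescribed values. Choose the values that make the right side $e_i$, or those that make it $Ce_i$. Then approximate $D_i\psi$ in $L^2$ by a polynomial $\phi$ in the same variables.

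For fixed $\psi$ and $\phi$, the expectations in (14) and the error $\|D_i\psi-\phi\|_{L^2}$ depend continuously on the local data. By compactness, finitely many pairs $(\psi,\phi)$ achieve error at most $\eta/2$ at all nodes of all models. Expand $\beta(\phi)$ by (13) and round the bounded coefficients. ∎

The last lemma uses random contractions in the manner of Ma, Shi & Steurer (2016).

**Lemma 6.** Fix $m\ge3$ and $c,\eta>0$. Let $K$ be a symmetric $m$-tensor in dimension at most $d$, with $\|K(u,\cdot)\|_F\le c\|u\|$ for all $u$. A randomized polynomial-time procedure outputs a list with the following property. For any fixed $u_1,\dots,u_{m-1}$ of norm at most $2L$, with probability at least $1-e^{-d}$ the list has a vector within $\eta$ of $K(u_1,\dots,u_{m-1},\cdot)$.

*Proof.* After rescaling, we may assume that $u_1,\dots,u_{m-2}$ are unit vectors and $\|u_{m-1}\|\le1$. It is enough to achieve error $4\eta$.

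For an $(m-2)$-tensor $G$, let $K[G]$ be the matrix obtained by contracting $K$ with $G$. Put $T=u_1\otimes\dots\otimes u_{m-2}$, so that $\|K[T]\|_F\le c$. Draw $G$ with independent standard Gaussian entries, and write $G=\gamma T+G^\perp$ with $\gamma$ independent of $G^\perp$.

The matrix slices $K_I$ satisfy $\|\sum_IK_I^2\|=\sup_{\|u\|=1}\|K(u,\cdot)\|_F^2\le c^2$. Jensen's inequality and Fact 4 give

$$\mathbb E\|K[G^\perp]\|\le\mathbb E\|K[G]\|\le c\sqrt{2\log(2d)}.$$

Set $t=(c+2c\sqrt{2\log(2d)})/\eta$. With probability at least $d^{-O(1)}$, both $\gamma\in[t,t+1]$ and $\|K[G^\perp]\|\le2c\sqrt{2\log(2d)}$ hold. On this event, $\|K[G]/t-K[T]\|\le\eta$.

Let $E$ be the span of the eigenvectors of $K[G]/t$ whose eigenvalues exceed $2\eta$ in absolute value. On the same event, Weyl's inequality gives $\dim E\le c^2/\eta^2$. Moreover, $K[T]u_{m-1}$ is within $3\eta$ of $E$.

The procedure draws $G$ polynomially many times. Whenever $\dim E\le c^2/\eta^2$, it adds to the list an $\eta$-net of the ball of radius $c$ in $E$. Each net has bounded size. ∎

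### B.5. Linear Sample Size

Frobenius accuracy of $\widehat K_m$ was needed only to apply Lemma 6. If exponential time is allowed, take $\mathcal L_1$ to be an $\eta'$-net of the ball of radius $2L$. The rest of the proof needs only a small constant error in each cumulant tensor on unit vectors.

To obtain this error, take a $1/(2m)$-net of the unit sphere. It has $e^{O(d)}$ tuples of length $m$. For each tuple, estimate $\mathbb E\prod_l\langle u_l,Y\rangle$ by the median of $O(d)$ block means, with blocks of constant size. With suitable constants, all these estimates are simultaneously within any fixed $\tau$, with probability $1-e^{-d}$.

Any symmetric tensor that agrees with these estimates within $\tau$ is within $4\tau$ of the true moment tensor on all unit vectors. The moment–cumulant formula then gives the required cumulant estimates. In case (b), $O(d)$ sub-Gaussian samples also suffice to whiten to any fixed accuracy in operator norm. Thus $n=O(d)$ suffices. ∎

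## C. Useful Facts

**Fact 1 (Levi-Civita).** A finite-dimensional translation-invariant space of continuous functions on $\mathbb R$ consists of exponential polynomials.

**Fact 2 (Borel; see Lang, 1987, Ch. VII).** Finitely many entire functions without zeros, no two of which are proportional, are linearly independent.

**Fact 3 (Gaussian covariance identity).** Let $Z,Z'$ be independent $N(0,\Sigma)$ vectors, and put $Z_t=tZ+\sqrt{1-t^2}\,Z'$. For $C^1$ functions $F,G$ with polynomially bounded gradients,

$$\operatorname{Cov}(F(Z),G(Z))=\int_0^1\mathbb E\langle\nabla F(Z_t),\Sigma\nabla G(Z)\rangle\,dt.$$

**Fact 4 (Tropp, 2015, Thm. 4.1.1).** For symmetric $d\times d$ matrices $K_I$ and independent standard Gaussian variables $\gamma_I$,

$$\mathbb E\Big\|\sum_I\gamma_IK_I\Big\|\le\Big(2\Big\|\sum_IK_I^2\Big\|\log(2d)\Big)^{1/2}.$$
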